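\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cov}{\mathrm{cov}}

\title{How Few Points and Moments Suffice to Detect\\ That a Stochastic Process is Finitely Expressed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How little may be observed, and how little assumed, if one is to detect with finitely many errors whether a continuous stochastic process is finite dimensional? The scheme of Mohammadi and Panaretos uses two or more noisy measurements per path, at random locations, and a covariance operator. We show how far each requirement can be relaxed. First, a \emph{single} measurement per path distinguishes all finite dimensional processes with H\"older paths from infinite Karhunen--Lo\`eve expansions with i.i.d.\ non-Gaussian scores, H\"older mean, and sub-exponential scores and noise. This holds for every continuous orthonormal basis and almost every eigenvalue sequence under a prior with conditional densities. Examples show that it can fail for Gaussian scores, for scores with any finite number of moments, and for merely continuous paths. Second, for any fixed number $r\geq2$ of measurements and no structural assumptions, a moment condition $\E\Phi(|X(t)|)<\infty$ on the process, uniform in $t$ and shared by the noise, permits detection if and only if $\int_1^\infty\sqrt{\Phi(x)}\,x^{-2}dx=\infty$, for regular $\Phi$ of growth between $x^{3/2}$ and $x^2$. On the logarithmic scale the critical moment is thus $x^2/\log^2x$, whatever the value of $r$.
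\end{abstract}

\tableofcontents

\section{Introduction}

Let $\{X(t):t\in[0,1]\}$ be a stochastic process with continuous paths, and suppose that each of $n$ independent copies is measured with noise at $r$ random locations. We would like to know whether
$$X(t)=\sum_{l=1}^L\eta_l\psi_l(t)\qquad\text{almost surely},$$
for some finite $L$, deterministic functions $\psi_l$ and random coefficients $\eta_l$. Mohammadi and Panaretos \cite{MP}, adapting Cover's test for the irrationality of a mean \cite{Cover}, gave a procedure that errs only finitely often as $n\to\infty$, except on a set of infinite dimensional alternatives that is null under a chosen prior. It takes as input an estimator of the covariance with a known almost sure rate. Their implementation assumes a smooth covariance off the diagonal and more than four moments.

Any approach through the covariance has two evident boundaries. It needs $r\geq2$, and indeed \cite{MP} sets the case $r=1$ aside as not testable. It also needs a finite variance. But the hypothesis displayed above makes no reference to a covariance, so it is not clear that either boundary belongs to the problem.

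In this paper, we show that both can be crossed, and we construct examples showing how far.

\emph{One point per path.} When $r=1$ only the marginal laws of $X(t)$ are visible. Nevertheless, consider an infinite Karhunen--Lo\`eve expansion whose scores are i.i.d., non-Gaussian and have all moments. For every continuous basis and almost every eigenvalue sequence, its marginal laws are not those of any finite dimensional continuous process. This yields a procedure that decides between finite and infinite dimension with finitely many errors, under H\"older continuity of the finite expansions and of the mean, and a growth bound on the moments under the alternative (Theorem \ref{thm:one}). One cannot dispense with non-Gaussianity, with moments of all orders, or with regularity beyond continuity (Theorem \ref{thm:limits}).

\emph{The critical moment.} When $r\geq2$ we assume neither independent scores nor smoothness, and we give an integral test that is necessary and sufficient for a regular moment condition to permit detection (Theorem \ref{thm:moment}). For example, a moment of order $x^2/\log^sx$ suffices if and only if $s\leq2$. If the test is passed, two points per path reveal the exact dimension. If it is failed, there are for every $r$ two smooth processes satisfying the moment condition, one of dimension at most $2r$ and one of infinite dimension, all of whose $r$-point distributions coincide.

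Earlier methods for the dimension of functional data \cite{Kneip,HV,BYZ,CP} rest on second-order structure and use several measurements per curve. General criteria for testing with finitely many errors are given by Dembo and Peres \cite{DP}; see \cite{Boeken,Leshem} for recent developments. These take the separation of the hypotheses as their starting point, whereas our concern is whether the hypotheses are separated at all. We borrow our decision rules from \cite{DP} and \cite{MP}.

Our first result draws on two familiar ideas. Non-Gaussian independent components aid identification \cite{Comon}, and the moments of projections are polynomials in the direction, as in tomography with unknown angles \cite{BB}. The closest sampling model is random coefficient regression \cite{BH}, where the regressors are known and finite in number. The closest precedent for our second result is the discovery of Simons \cite{Simons}, sharpened by Whitmeyer \cite{Whitmeyer}, that low-order marginals need not determine the expectation of a sum of non-integrable variables. In Whitmeyer's examples a sum is moved from one constant to another. Ours are integrable, have almost two moments, and lose infinitely many linear constraints altogether.

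\section{Basic Definitions and Problem Statement}

We observe
$$(T_{ml},Y_{ml}),\qquad Y_{ml}=X_m(T_{ml})+U_{ml},\qquad m=1,\dots,n,\quad l=1,\dots,r.$$
The $X_m$ are copies of a random element $X$ of $C[0,1]$, the $U_{ml}$ are copies of a real variable $U$, the $T_{ml}$ have a common law $\pi$, and all are independent. The three laws are unknown. We assume throughout that $\pi$ is bounded below by a positive multiple of Lebesgue measure, and that $r$ is fixed.

Let $\dim X\in\{0,1,\dots,\infty\}$ be the least dimension of an affine subspace that contains $X$ almost surely. If $X$ has a covariance operator, this is its rank. The hypotheses are
$$H_q:\ \dim X=q\quad(q=0,1,\dots),\qquad H_{<\infty}:\ \dim X<\infty,\qquad H_\infty:\ \dim X=\infty.$$
A procedure declares a hypothesis for each $n$. It \emph{detects} a hypothesis if, with probability one, it declares that hypothesis for all large $n$. A function is called H\"older if it is H\"older continuous of some positive order, which need not be known. CONS stands for complete orthonormal system of $L^2[0,1]$.

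\section{Hypothesis Testing}

\subsection{Preliminaries}

We will use the following classical facts.

\begin{itemize}
\item[(F1)] The average of $n$ i.i.d.\ elements of a separable Hilbert space, with a finite moment of order $3/2$, is within $o(n^{-1/3})$ of its expectation almost surely \cite{deAcosta}.

\item[(F2)] A non-Gaussian variable $\xi$ with all moments finite has infinitely many non-zero even cumulants $\kappa_{2p}(\xi)$. Otherwise, for an independent copy $\xi'$, the moment series of $\xi-\xi'$ would sum to the exponential of a polynomial. Then $\xi-\xi'$ would be Gaussian by Marcinkiewicz's theorem, and so would $\xi$ by Cram\'er's theorem; see \cite{Lukacs} for both.

\item[(F3)] If a sum of two independent variables has all moments finite, so does each summand. If $V_n$ and $W_n$ are independent and $V_n+W_n$ is tight, then $V_n-c_n$ and $W_n+c_n$ are tight for suitable constants $c_n$ \cite[Chapter III]{Partha}.

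\item[(F4)] A convergent series of independent variables $V_l$ has an atomless law if $\prod_l\max_x\PP(V_l=x)=0$ \cite{Levy}.
\end{itemize}

\subsection{Detecting Finite Expressibility from One Point per Path}

Here $r=1$. The alternatives are Karhunen--Lo\`eve expansions
\begin{equation}\label{KL}
X(t)=\mu(t)+\sum_{k\geq1}\xi_kf_k(t),\qquad f_k=\sqrt{\alpha_k}\,\phi_k,
\end{equation}
with i.i.d.\ scores $\xi_k$ of mean zero and variance one. We regard $f=(f_k)$ as an element of the separable Banach space $C([0,1],\ell^2)$, so the series converges in mean square at each $t$. Only its marginal laws will be used.

\begin{assumption}[Prior]\label{ass:prior}
The prior $\nu$ is a Borel probability measure on $C([0,1],\ell^2)$ under which all $\alpha_k$ are positive and $\{\phi_k\}$ is a CONS. For every $K$, the conditional law of $(\alpha_1,\dots,\alpha_K)$ given $\{\phi_k\}$ and $(\alpha_k)_{k>K}$ is absolutely continuous.
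\end{assumption}

\begin{remark}[Settings Satisfying Assumption \ref{ass:prior}]
The basis need not be random. One may fix any CONS of continuous functions and take independent positive $\alpha_k$ with densities and with $\sum\alpha_k\|\phi_k\|_\infty^2<\infty$. For a uniformly bounded basis one may also take their decreasing rearrangement, as in the eigenvalue prior of \cite[Section 4]{MP}.
\end{remark}

Fix a sequence $M_p\geq p!$, and call a law \emph{moderate} if for some $A$ its $p$-th absolute moment is at most $A^pM_p$ for all $p\geq1$. Sub-exponential laws are always moderate. Any given law with all moments finite is moderate for a suitable sequence.

\begin{theorem}\label{thm:one}
Let $r=1$ and let $\nu$ satisfy Assumption \ref{ass:prior}. There are a procedure and a $\nu$-null set $N_0$, depending only on $\nu$ and $(M_p)$, with the following properties.
\begin{enumerate}
\item[(i)] It detects $H_{<\infty}$ whenever $X$ is finite dimensional with H\"older paths. No moment or independence assumption is placed on the coefficients, and no moment assumption on the noise.
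\item[(ii)] It detects $H_\infty$ whenever $X$ has the form \eqref{KL} with $f\notin N_0$, a H\"older mean, moderate non-Gaussian scores and moderate noise.
\end{enumerate}
\end{theorem}

The exceptional set does not depend on the laws of the scores, the noise or the design. The theorem concerns the binary problem only: the exact finite dimension is not identifiable when $r=1$, as Gaussian processes show. The reason behind it is algebraic. The marginal cumulants of a finite expansion are polynomials in finitely many functions of $t$, while the even cumulants of \eqref{KL} are multiples of
$$S_p(t)=\sum_{k\geq1}\{\alpha_k\phi_k(t)^2\}^p,\qquad p\geq1.$$

\begin{proposition}\label{prop:alg}
Let $\mathcal G$ be the set of $f$ for which the functions $S_1,S_2,\dots$ are algebraically independent over $\R$. Under Assumption \ref{ass:prior}, $\mathcal G$ is a Borel set with $\nu(\mathcal G)=1$.
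\end{proposition}

\begin{proof}
Fix $q$ and $D$, and let $\mathfrak m_1,\dots,\mathfrak m_J$ be the monomials of degree at most $D$ in $q$ variables. The polynomial $V(y_1,\dots,y_J)=\det[\mathfrak m_l(y_i)]$ on $(\R^q)^J$ is not identically zero. Writing $S=(S_1,\dots,S_q)$, there is no relation of degree at most $D$ among $S_1,\dots,S_q$ if and only if
\begin{equation}\label{det}
V(S(t_1),\dots,S(t_J))\neq0\quad\text{for some }t_1,\dots,t_J.
\end{equation}
This is an open condition on $f$, so $\mathcal G$ is Borel. It suffices to prove that \eqref{det} holds almost surely, conditionally on the basis.

\emph{Step 1: for every non-degenerate compact interval $I$ and all $K,p$, the functions $\phi_k^{2p}|_I$, $k>K$, span an infinite dimensional space.} Suppose not. Discard those $\phi_k$ that vanish on $I$, and let $g_k$ be $\phi_k|_I$ scaled to have supremum norm one. The $g_k^{2p}$ form a bounded subset of a finite dimensional space, so the $|g_k|$ are equicontinuous. So are the $g_k$, because a continuous function vanishes between any two points where its signs differ.

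Thus $\{g_k\}$ is relatively compact in $L^2(I)$, with norms bounded away from zero. Hence there is a finite rank orthogonal projection $\Pi$ of $L^2(I)$ with $\|\Pi(\phi_k|_I)\|^2\geq\frac12\|\phi_k|_I\|^2$ for all $k>K$. By Parseval's identity, $\sum_k\|\Pi(\phi_k|_I)\|^2=\mathrm{rank}\,\Pi<\infty$, whereas $\sum_k\|\phi_k|_I\|^2=\dim L^2(I)=\infty$. This is a contradiction.

\emph{Step 2: choice of the points.} For given $K,p$, consider the set of $(t_1,\dots,t_J)$ such that
\begin{equation}\label{span}
\text{the vectors }(\phi_k(t_i)^{2p})_{i\leq J},\ k>K,\text{ span }\R^J.
\end{equation}
This set is open. It is also dense: by Step 1, we may choose each $t_i$ in a prescribed interval so that the sequence $(\phi_k(t_i)^{2p})_{k>K}$ lies outside the span of its predecessors. By Baire's theorem we can fix points satisfying \eqref{span} for all $K$ and $p$ at once.

\emph{Step 3: varying the eigenvalues.} Consider the polynomial map
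$$F_K:\R^K\to\R^{Jq},\qquad F_K(a)=\Big(\sum_{k\leq K}a_k^p\phi_k(t_i)^{2p}\Big)_{i\leq J,\ p\leq q}.$$
The $k$-th column of its Jacobian is $C_k(a_k)$, where $C_k(x)=(px^{p-1}\phi_k(t_i)^{2p})_{i,p}$. If a vector $(c_{ip})$ is orthogonal to $C_k(x)$ for all $x$ and all $k>K$, then $\sum_ic_{ip}\phi_k(t_i)^{2p}=0$ for all $p\leq q$ and $k>K$. By \eqref{span} it is zero. So a Jacobian of rank less than $Jq$ can always have its rank raised by adjoining further coordinates. It follows that for some $K$ the image of $F_K$ has non-empty interior.

For fixed $(\alpha_k)_{k>K}$, the vector $(S(t_i))_{i\leq J}$ is a translate of $F_K(\alpha_1,\dots,\alpha_K)$. The determinant in \eqref{det} is therefore a non-zero polynomial in $\alpha_1,\dots,\alpha_K$. Its zero set is Lebesgue null, and Assumption \ref{ass:prior} finishes the proof.
\end{proof}

\begin{proposition}\label{prop:nomimic}
Let $X$ be as in \eqref{KL}, with $f\in\mathcal G$, continuous mean and non-Gaussian scores, and let the scores and noise have all moments finite. Then no finite dimensional continuous process, observed with any noise law, gives the same law of $(T,Y)$.
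\end{proposition}

\begin{proof}
Suppose that $X'(t)=\langle\eta,\psi(t)\rangle$ with noise $U'$ does, where $\psi=(\psi_1,\dots,\psi_L)$ has continuous, linearly independent entries. Both conditional laws are weakly continuous in $t$, so $X(t)+U$ and $X'(t)+U'$ have the same law for every $t$. By (F3), $U'$ and each $X'(t)$ have all moments. So does $\eta$, since the vectors $\psi(t)$ span $\R^L$.

The series \eqref{KL} converges in every $L^p$ by Rosenthal's inequality, and therefore
$$\kappa_{2p}(\xi_1)S_p(t)=\kappa_{2p}(\langle\eta,\psi(t)\rangle)+\kappa_{2p}(U')-\kappa_{2p}(U).$$
The right side is a polynomial in $\psi(t)$. By (F2), infinitely many $S_p$ are thus polynomials in $\psi$. But any $L+1$ polynomials in $L$ variables are algebraically dependent, contradicting $f\in\mathcal G$.
\end{proof}

We can now describe the procedure. Choose increasing compact sets $\mathcal K_j\subset\mathcal G$ with $\nu(\mathcal K_j)\to1$, and let $N_0$ be the complement of their union. Let $\mathcal B_j$ be the ball of radius $j$ in the H\"older space of order $1/j$. We define two sets of laws of $(T,Y)$. In both, $\pi$ is at least $1/j$ times Lebesgue measure.
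\begin{itemize}
\item In $\mathcal F_j$, the process is $\langle\eta,\psi(t)\rangle$, where $\psi_1=1,\psi_2,\dots,\psi_L$ are orthonormal elements of $\mathcal B_j$ and $L\leq j$. The laws of $\eta$ and $U$ are arbitrary.
\item In $\mathcal I_j$, the process is \eqref{KL} with $f\in\mathcal K_j$ and $\mu\in\mathcal B_j$. Scores and noise are moderate with $A=j$, and the score law is at $2$-Wasserstein distance at least $1/j$ from $N(0,1)$.
\end{itemize}
Let $(h_i)$ be a convergence determining sequence of continuous functions on $[0,1]\times\R$, bounded by one. We metrise weak convergence by $\rho(P,Q)^2=\sum_i4^{-i}(\int h_i\,d(P-Q))^2$, and write $P_n$ for the empirical law.

\begin{algorithm}[H]
\caption{Procedure for One Point per Path}\label{alg:one}
\begin{enumerate}
\item Let $i_n=\min\{j:\rho(P_n,\mathcal F_j)<n^{-1/3}\}$ and $i_n'=\min\{j:\rho(P_n,\mathcal I_j)<n^{-1/3}\}$,\\ with $\min\emptyset=\infty$.
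\item Declare $H_{<\infty}$ if $i_n\leq i_n'$, and $H_\infty$ otherwise.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Each model in (i) has its law in some $\mathcal F_j$, by Gram--Schmidt, and each model in (ii) has its law in some $\mathcal I_j$. By Proposition \ref{prop:nomimic}, no $\mathcal F_j$ meets any $\mathcal I_{j'}$.

The set $\mathcal I_j$ is compact. Indeed, its parameters range over compact sets, when $f$ and $\mu$ carry the uniform topology, the score law the Wasserstein metric $W_2$, and the other laws the weak topology. Coupling the scores coordinatewise, the $L^2$ distance between $\sum\xi_kf_k(t)$ and $\sum\xi_k'f_k'(t')$ is at most
$$W_2(\xi_1,\xi_1')\|f(t)\|_{\ell^2}+\|f(t)-f'(t')\|_{\ell^2}.$$
So the law of $(T,Y)$ depends continuously on the parameters.

The set $\mathcal F_j$ is closed. Take a weakly convergent sequence in it, generated by $(T_n,\eta_n,\psi^{(n)},U_n)$, and put $X_n=\langle\eta_n,\psi^{(n)}\rangle$. By (F3), after moving a constant between $U_n$ and the first coordinate of $\eta_n$, both $X_n(T_n)$ and $U_n$ are tight. For a unit vector $v$, the function $\langle v,\psi^{(n)}\rangle$ has $L^2$ norm one and supremum norm at most $j^{3/2}$. Its modulus is therefore at least $1/2$ on a set of measure at least $\frac34j^{-3}$. Hence
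$$\PP(|X_n(T_n)|\geq R/2)\geq\tfrac34j^{-4}\,\PP(|\eta_n|\geq R),$$
and $\eta_n$ is tight. Along a subsequence $L$ is constant, $\psi^{(n)}$ converges uniformly and the three laws converge weakly. The limit thus lies in $\mathcal F_j$.

Finally, let $P$ be the true law. By (F1), $\rho(P_n,P)=o(n^{-1/3})$ almost surely. If $P\in\mathcal F_j$, then eventually $i_n\leq j$. Also $i_n'>j$ eventually, because $P$ is at positive distance from $\mathcal I_1\cup\dots\cup\mathcal I_j$. The case $P\in\mathcal I_j$ is symmetric.
\end{proof}

The next result shows why the hypotheses of Theorem \ref{thm:one} are there.

\begin{theorem}\label{thm:limits}
\begin{enumerate}
\item[(a)] With Gaussian scores, every process \eqref{KL} has the marginal laws of a process of dimension at most one.
\item[(b)] For every $p<\infty$ there is a non-Gaussian score law with a finite $p$-th moment, for which every process \eqref{KL} has the marginal laws of a process of dimension at most two.
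\item[(c)] Suppose that $\nu\{\sum_k\|f_k\|_\infty<\varepsilon\}>0$ for every $\varepsilon>0$. For any procedure with property (ii) of Theorem \ref{thm:one} there is a deterministic continuous $X$ for which, with uniform design and standard Gaussian noise, it almost surely declares $H_\infty$ infinitely often.
\end{enumerate}
In (a) and (b) the finite dimensional process has H\"older paths if $\mu$ and $f:[0,1]\to\ell^2$ are H\"older.
\end{theorem}

\begin{proof}
(a) Take $\mu(t)+\|f(t)\|_{\ell^2}G$ with $G$ standard Gaussian.

(b) Let $\gamma=4k+1>\max(p,2)$, with $k$ an integer. We claim that $\exp(-u^2/2-\varepsilon|u|^\gamma)$ is a characteristic function for small $\varepsilon>0$. Exponents of this kind go back to Linnik \cite{Linnik}; we check positivity directly. The inverse Fourier transform is the standard Gaussian density plus $\varepsilon R_\varepsilon$, where
$$R_\varepsilon(x)=\frac1\pi\,\mathrm{Re}\int_0^\infty e^{\mathrm iux}s_\varepsilon(u)\,du,\qquad s_\varepsilon(u)=e^{-u^2/2}\,\frac{e^{-\varepsilon u^\gamma}-1}{\varepsilon}.$$
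The function $s_\varepsilon$ and each of its derivatives are bounded by a polynomial times $e^{-u^2/2}$, uniformly in $\varepsilon\leq1$. The first non-zero derivative at the origin is $s_\varepsilon^{(\gamma)}(0)=-\gamma!$. Since $\mathrm i^{\gamma+1}=-1$, integrating by parts $\gamma+2$ times gives
$$R_\varepsilon(x)=\frac{\gamma!}{\pi|x|^{\gamma+1}}+O(|x|^{-\gamma-2}),$$
uniformly in $\varepsilon$. Thus $R_\varepsilon$ is positive outside a fixed interval and uniformly bounded inside it, which proves the claim.

This law is non-Gaussian, has mean zero and variance one, and has all moments of order less than $\gamma$. Comparing characteristic functions, $X(t)$ has the law of
$$\mu(t)+\|f(t)\|_{\ell^\gamma}\,\xi_1+\big(\|f(t)\|_{\ell^2}^2-\|f(t)\|_{\ell^\gamma}^2\big)^{1/2}G,$$
with $G$ independent of $\xi_1$. The H\"older assertion follows from $\|\cdot\|_{\ell^\gamma}\leq\|\cdot\|_{\ell^2}$.

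(c) We use the standard device of imitating randomness by a rapidly oscillating regression function; compare \cite{Barber}. Start from $\mu_0=0$ and $n_0=1$. Given a Lipschitz $\mu_{j-1}$ and $n_{j-1}$, pick $f\notin N_0$ with $\sum\|f_k\|_\infty\leq e_j:=2^{-j}/n_{j-1}$, and let $V=\sum\xi_kf_k$ with Rademacher scores. By (ii), there is $n_j>n_{j-1}$ at which $H_\infty$ is declared with probability exceeding $1-2^{-j}$ when $X=\mu_{j-1}+V$.

Cut $[0,1]$ into equal cells, and form a single random function $W$ from an independent copy of $V$ on each cell. Given design points in distinct cells, $n_j$ measurements of the one curve $\mu_{j-1}+W$ have the same law as the data from $\mu_{j-1}+V$. With enough cells, the probability of declaring $H_\infty$ still exceeds $1-2^{-j}$. It therefore does so for some fixed realisation of $W$.

For two deterministic curves, the total variation distance between single measurements is at most the $L^1$ distance between the curves. So we may replace this realisation by a Lipschitz function $w_j$ with $|w_j|\leq e_j$ and keep the inequality. Put $\mu_j=\mu_{j-1}+w_j$. The uniform limit $X$ satisfies $\|X-\mu_j\|_\infty\leq2^{-j}/n_j$. Under $X$, the procedure declares $H_\infty$ at time $n_j$ with probability at least $1-2^{1-j}$, and the Borel--Cantelli lemma concludes.
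\end{proof}

\subsection{Detecting Finite Expressibility up to the Critical Moment}

We now let $r\geq2$ and drop all structure from the process. Moments are measured on the following scale.

\begin{assumption}[Moment Function]\label{ass:w}
$\Phi(x)=x^2w(x)^2$, where $w:[0,\infty)\to(0,1]$ is continuous and non-increasing, and $(1+x)^{1/4}w(x)$ is non-decreasing.
\end{assumption}

Such a $\Phi$ is non-decreasing, satisfies $\Phi(ax)\leq a^2\Phi(x)$ for $a\geq1$, and is bounded below by a multiple of $x^{3/2}$ on $[1,\infty)$. The examples $w(x)=(1+x)^{-s}$ with $0\leq s\leq1/4$, and $w(x)=\log^{-s/2}(A+x)$ with $A$ large, give the moments of order $p\in[3/2,2]$ and of order $x^2/\log^sx$.

\begin{theorem}\label{thm:moment}
Let $r\geq2$, let Assumption \ref{ass:w} hold, and put $I(\Phi)=\int_1^\infty\sqrt{\Phi(x)}\,x^{-2}dx$.
\begin{enumerate}
\item[(a)] Suppose $I(\Phi)=\infty$. Consider all models with $\sup_t\E\Phi(|X(t)|)<\infty$ and $\E\Phi(|U|)<\infty$, and let $\nu$ be any finite prior on the resulting laws of two measurements of a path. There is a procedure that detects $H_q$ whenever $\dim X=q<\infty$, and detects $H_\infty$ whenever $\dim X=\infty$ and the law lies outside a $\nu$-null set.
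\item[(b)] Suppose $I(\Phi)<\infty$. There are processes $X$ and $X'$ with $C^\infty$ paths and with $\E\Phi(\|X\|_\infty)$ and $\E\Phi(\|X'\|_\infty)$ finite, such that $\dim X\leq2r$, the process $X'$ gives probability zero to every finite dimensional affine subspace, and
$$(X(t_1),\dots,X(t_r))\overset{d}{=}(X'(t_1),\dots,X'(t_r))\qquad\text{for all }t_1,\dots,t_r.$$
\end{enumerate}
\end{theorem}

In (b) the two processes generate identically distributed data, for every design law and every noise law, including no noise. So the conclusion of (a) fails even for the binary problem and a prior with a single atom. It also fails for the problem of a given basis, if that basis begins with a basis of the span of $X$.

We prove (a) here and (b) in Section \ref{sec:construction}. The covariance is replaced by an operator in which only one measurement enters linearly. Write $(T_1,Y_1)$ and $(T_2,Y_2)$ for two measurements of the same path. Let $(g_i)$ enumerate the indicators of closed rational subintervals of $[0,1]$, and let $(h_j)$ now enumerate the indicators of closed rational rectangles in $[0,1]\times\R$. Define a Hilbert--Schmidt operator $K$ on $\ell^2$ by
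$$K_{ij}=2^{-i-j}\cov\{g_i(T_1)Y_1,\ h_j(T_2,Y_2)\}.$$

\begin{proposition}\label{prop:rank}
Under the conditions of Theorem \ref{thm:moment}(a), $\mathrm{rank}\,K=\dim X$.
\end{proposition}

\begin{proof}
Put $Z_i=\int g_iX\,d\pi$. These countably many functionals separate $C[0,1]$, so $\dim X$ is the dimension of the span of the $Z_i$ modulo constants. Conditioning on $X$ gives $K_{ij}=2^{-i-j}\cov\{Z_i,h_j(T_2,Y_2)\}$. It is therefore enough to show the following: if $g$ is a finite combination of the $g_i$, and $Z=\int gX\,d\pi$ is uncorrelated with every $h_j(T_2,Y_2)$, then $Z$ is constant.

By a monotone class argument, such a $Z$ is uncorrelated with every bounded function of $(T_2,Y_2)$. We use a slowly varying cutoff, as in Caccioppoli's inequality. Let
$$W(x)=\int_0^x\frac{w(s)}{1+s}\,ds,\qquad u(y)=\big(1-W(|y|)/N\big)_+.$$
Since $I(\Phi)=\infty$, the function $W$ is unbounded and $u$ has compact support. For $0<y'\leq y$, Assumption \ref{ass:w} gives
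$$W(y)-W(y')\leq w(y)(1+y)^{1/4}\int_{y'}^\infty(1+s)^{-5/4}ds\leq4w(y)(y/y')^{1/4}.$$
Consequently, for all real $y,y'$,
\begin{equation}\label{cutoff}
|yy'|\{u(y)-u(y')\}^2\leq16N^{-2}\{\Phi(|y|)+\Phi(|y'|)\}.
\end{equation}
Write $A_l=g(T_l)Y_l$, $u_l=u(Y_l)$ and $Z^{(N)}=\E(A_1u_1\mid X)$. Then $\mathrm{var}\,Z^{(N)}=\cov(A_1u_1,A_2u_2)$. As $A_lu_l^2$ is bounded, $\cov(A_1,A_2u_2^2)=\cov(A_1u_1^2,A_2)=0$. Letting primes denote a measurement of an independent path, and expanding the squares, we obtain
$$2\,\mathrm{var}\,Z^{(N)}=\E\{A_1A_2'(u_1-u_2')^2\}-\E\{A_1A_2(u_1-u_2)^2\}.$$
By \eqref{cutoff} this is at most $64N^{-2}\|g\|_\infty^2\E\Phi(|Y_1|)$, which tends to zero as $N\to\infty$. Meanwhile $Z^{(N)}$ converges in $L^1$ to $Z$ plus a constant. Hence $Z$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moment}(a)]
We apply the thresholding idea of \cite{MP} to $K$. By (F1), its empirical version satisfies $\|\widehat K_n-K\|=o(n^{-1/3})$ almost surely. Let $s_1\geq s_2\geq\dots$ be the singular values of $K$, and let $q_n$ be the number of singular values of $\widehat K_n$ above $n^{-1/3}$. Choose an increasing sequence $n(j)$ with
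$$\nu\{0<s_j\leq2n(j)^{-1/3}\}\leq2^{-j}.$$
For $n(j)\leq n<n(j+1)$, declare $H_{q_n}$ if $q_n<j$, and $H_\infty$ otherwise. If $K$ has finite rank $q$, Weyl's inequality gives $q_n=q$ eventually. If it has infinite rank then, outside a $\nu$-null set, $s_j>2n(j)^{-1/3}$ for all large $j$ by the Borel--Cantelli lemma. Then eventually $q_n\geq j$. Proposition \ref{prop:rank} completes the proof.
\end{proof}

\section{Construction Below the Critical Moment}\label{sec:construction}

Assume now that $I(\Phi)<\infty$. Put
$$d=2r,\qquad v(\tau)=(1,\tau,\dots,\tau^{d-1}),\qquad\delta_n=4^{-n},\qquad\varepsilon_n=w(4^n).$$
In this section $n$ indexes scales. The sequence $\varepsilon_n$ is non-increasing and summable. The main step is to alter one value of a random polynomial in a way that no $r$ values can reveal.

\begin{proposition}\label{prop:gadget}
There are nodes $1=\tau_1>\tau_2>\dots>0$ with the following property. For each $k$ there are random vectors $x\in\R^d$ and $(x',z)\in\R^d\times\R$, whose norms have finite $\Phi$-moments, such that $\PP(z\neq0)>0$ and, for every set $S$ of $r$ indices,
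$$\big(\langle x,v(\tau_j)\rangle\big)_{j\in S}\overset{d}{=}\big(\langle x',v(\tau_j)\rangle+z\mathbf 1_{\{j=k\}}\big)_{j\in S}.$$
\end{proposition}

The difference of the two laws will be built by successive corrections, using partitions of unity in frequency in the manner of Whitney's extension theorem \cite{Whitney}. Corrections on $\{z=0\}$ may have either sign, but elsewhere they must be positive. At scale $4^n$ we place mass at height $|z|=\varepsilon_n4^n$. Up to slowly growing factors, this adds $\varepsilon_n$ both to the second moment of $z$ and to the $\Phi$-moment.

\subsection*{The nodes}

Let $\mathcal A$ be the family of subspaces $A_S=\mathrm{span}\{v(\tau_j):j\in S\}$, $|S|=r$. Write $\Pi_A$ and $\Pi_A^\perp$ for the orthogonal projections onto $A$ and $A^\perp$, and give $\mathcal A$ the metric $\|\Pi_A-\Pi_B\|$. Let $N_n$ be the least size of a $(\delta_n/2)$-net in $\mathcal A$; it is non-decreasing in $n$. We choose the nodes so that
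\begin{equation}\label{nets}
\sum_nC^{N_n}\varepsilon_n<\infty\qquad\text{for every }C\geq1.
\end{equation}
To do so, take $n_1<n_2<\dots$ with $\sum_{n\geq n_J}\varepsilon_n\leq J^{-2^J}$, and suppose that $\tau_1,\dots,\tau_J$ are given. As $s\leq r$ further distinct nodes tend to zero, the successive divided differences of $v$ at these nodes tend to the first $s$ coordinate vectors. By Hermite interpolation, these vectors and any $r-s$ of $v(\tau_1),\dots,v(\tau_J)$ are linearly independent. So we can choose $\tau_{J+1}<\tau_J/2$ so small that, whatever the later nodes, $A_S$ and $A_{S'}$ are within $\delta_{n_{J+1}}/2$ whenever $S$ and $S'$ have the same intersection with $\{1,\dots,J\}$. Then $N_n\leq2^J$ for $n<n_{J+1}$, and \eqref{nets} follows from $\sum_J(C/J)^{2^J}<\infty$.

Fix $k$. From now on, constants $C$ may depend on $r$, $k$, $w$ and the nodes, but not on $n$, the subspaces or the measures. For $A=A_S$ and $m\in\R^d$, write $\Pi_Am=\sum_{j\in S}c_jv(\tau_j)$. Define $\beta_A\in\R^d$ by $\langle\beta_A,m\rangle=c_k$, with $c_k=0$ if $k\notin S$.

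Let $A=A_S$ and $B=A_{S'}$. If $k\in S\cup S'$, let $p$ be the coefficient vector of the polynomial $\prod_{j\in(S\cup S')\setminus\{k\}}(\tau-\tau_j)/(\tau_k-\tau_j)$, whose degree is less than $d$. Otherwise let $p=0$. Since $\tau_k$ is isolated among the nodes, $|p|\leq C$. Moreover $\beta_A=\Pi_Ap$ and $\beta_B=\Pi_Bp$. Hence
\begin{equation}\label{lip}
|\beta_A|\leq C,\qquad\langle\beta_A-\beta_B,m\rangle=\langle p,\Pi_B^\perp m\rangle-\langle p,\Pi_A^\perp m\rangle.
\end{equation}

\subsection*{Corrections at one scale}

Write $y=(x,z)$ for a point of $\R^d\times\R$, and identify $\R^d$ with $\{z=0\}$. For a finite signed or complex measure $\sigma$, let $\widehat\sigma(m,b)=\int e^{\mathrm i\langle m,x\rangle+\mathrm ibz}d\sigma$ and
$$\|\sigma\|_n=\int(1+\delta_n|y|)^2\,d|\sigma|.$$
This norm is submultiplicative under convolution and non-increasing in $n$. Call a real measure $\sigma$ \emph{admissible} if $\|\sigma\|_0<\infty$, $z$ is bounded on its support, and $\widehat\sigma(m,b)=0$ whenever $|m|>1$. Then the measure $z\sigma$, with density $z$ with respect to $\sigma$, is also admissible.

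Let $P_A\sigma$ be the image of $\sigma$ under $(x,z)\mapsto x+z\beta_A$. Thus $\widehat{P_A\sigma}(m)=\widehat\sigma(m,\langle\beta_A,m\rangle)$ and $\|P_A\sigma\|_n\leq C\|\sigma\|_n$, and $P_A$ fixes measures on $\R^d$.

Fix a smooth function $\theta$ equal to one on $[0,1]$ and to zero on $[2,\infty)$. Let $e_{A,n}$ be the real measure on $A^\perp$ with Fourier transform $\theta(|\Pi_A^\perp m|/\delta_n)$. By scaling, $\|e_{A,n'}\|_n\leq C$ if $|n-n'|\leq1$. The part of $\sigma$ that remains visible at scale $n$ is measured by
$$[\sigma]_n=\sup_{A\in\mathcal A}\|e_{A,n}*P_A\sigma\|_n\leq C\|\sigma\|_n.$$

\begin{lemma}\label{lem:taylor}
Let $\sigma$ be admissible, let $A,B\in\mathcal A$, and let $e=e_{A,n'}*e_{B,n+1}$ with $n'\in\{n-1,n\}$. Then
$$\|e*(P_A-P_B)\sigma\|_n\leq C\min\big\{\delta_n\|z\sigma\|_n,\ \ \delta_n[z\sigma]_n+\delta_n^2\|z^2\sigma\|_n\big\}.$$
\end{lemma}

\begin{proof}
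Put $\ell(m)=\langle\beta_A-\beta_B,m\rangle$. For $a=1,2$, expand $\ell^a$ by \eqref{lip} and attach each factor to the corresponding cutoff. Scaling shows that $\ell^a\widehat e$ is the transform of a measure of norm at most $C\delta_n^a$.

For $s\in[0,1]$, let $P_s$ be defined like $P_A$, with $(1-s)\beta_B+s\beta_A$ in place of $\beta_A$. Then
$$\partial_s^a\,\widehat{P_s\sigma}=(\mathrm i\ell)^a\,\widehat{P_s(z^a\sigma)},\qquad\|P_s(z^a\sigma)\|_n\leq C\|z^a\sigma\|_n.$$
Integrating the first derivative gives the first bound. For the second, use Taylor's formula at $s=0$ with integral remainder. The linear term is $\mathrm i\ell\,\widehat e\,\widehat{P_B(z\sigma)}$. We may insert the factor $\widehat e_{B,n}$, which equals one on the support of $\widehat e$. This term therefore has norm at most $C\delta_n[z\sigma]_n$, and the remainder has norm at most $C\delta_n^2\|z^2\sigma\|_n$.
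\end{proof}

\begin{lemma}\label{lem:step}
Let $\Gamma_n=C_0^{N_n}$ with $C_0$ sufficiently large. For every admissible $\sigma$ there are an admissible measure $Q_n\sigma$ on $\{z=0\}$ and an admissible \emph{non-negative} measure $\omega$ on $\{|z|=\varepsilon_n/\delta_n\}$ such that
\begin{align}
\|Q_n\sigma\|_n&\leq\Gamma_n[\sigma]_n,\label{Q1}\\
[\sigma-Q_n\sigma]_{n+1}&\leq\Gamma_n\min\big\{\delta_n\|z\sigma\|_n,\ \ \delta_n[z\sigma]_n+\delta_n^2\|z^2\sigma\|_n\big\},\label{Q2}\\
\|\omega\|_n&\leq\Gamma_n\delta_n\varepsilon_n^{-1}[\sigma]_n,\label{W1}\\
[z\omega+Q_n\sigma]_{n+1}&\leq\Gamma_n\varepsilon_n[\sigma]_n.\label{W2}
\end{align}
\end{lemma}

\begin{proof}
Let $A_1,\dots,A_{N_n}$ be a $(\delta_n/2)$-net in $\mathcal A$, and define
$$\widehat\chi_l=\widehat e_{A_l,n}\prod_{l'<l}(1-\widehat e_{A_{l'},n}),\qquad\rho_l=\chi_l*P_{A_l}\sigma,\qquad Q_n\sigma=\sum_l\rho_l.$$
Submultiplicativity gives $\sum_l\|\rho_l\|_n\leq C^{N_n}[\sigma]_n$, and hence \eqref{Q1}.

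Suppose $|m|\leq1$ and $\widehat e_{B,n+1}(m)\neq0$. Then $|\Pi_B^\perp m|\leq\delta_n/2$, so $|\Pi_{A_l}^\perp m|\leq\delta_n$ for some $l$, and so $\sum_l\widehat\chi_l(m)=1$. As $\sigma$ is admissible, it follows that
$$e_{B,n+1}*P_B(\sigma-Q_n\sigma)=\sum_le_{B,n+1}*\chi_l*(P_B-P_{A_l})\sigma.$$
Lemma \ref{lem:taylor} now gives \eqref{Q2}.

To construct $\omega$, we write each $\rho_l$ as a difference of positive measures with controlled Fourier support. Fix a Schwartz function $G_0$ on $\R^d$ whose transform is one on the ball of radius three. Fix also $G\geq|G_0|$ with $\int(1+|x|)^2G<\infty$ and with $\widehat G$ supported in the unit ball. For instance, take a large multiple of the convolution of $(1+|x|)^{-d-3}$ with a non-zero, non-negative Schwartz function whose transform is supported there.

Let $A=A_l$ and $D=\Pi_A+\delta_n\Pi_A^\perp$. Put $G^D(x)=(\det D)\,G(Dx)$, and define $G_0^D$ likewise. The transform of $\rho_l$ is supported in
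$$\Omega=\{m:|m|\leq1,\ |\Pi_A^\perp m|\leq2\delta_n\},$$
on which $|D^{-1}m|\leq3$. Hence $\rho_l=\rho_l*G_0^D$, and $g=|\rho_l|*G^D$ dominates $|\rho_l|$. Also $\widehat g$ is supported in $\Omega$, and $\|g\|_n\leq C\|\rho_l\|_n$ because $\|D^{-1}\|\leq1/\delta_n$. The measures $g_\pm=(g\mp\rho_l)/2$ are non-negative.

Let $h=\varepsilon_n/\delta_n$. Translate $g_\pm$ by $\pm h(-\beta_A,1)$, add the results and divide by $h$. This gives a non-negative admissible measure $\omega_l$ on $\{|z|=h\}$. Since $\delta_nh\leq1$,
$$\|\omega_l\|_n\leq Ch^{-1}\|\rho_l\|_n,\qquad P_A(z\omega_l)=g_+-g_-=-\rho_l.$$
The transform of $z\omega_l$ vanishes unless $m\in\Omega$, and $\widehat e_{A,n-1}=1$ on $\Omega$. So for every $B\in\mathcal A$,
$$e_{B,n+1}*P_B(z\omega_l+\rho_l)=e_{B,n+1}*e_{A,n-1}*(P_B-P_A)(z\omega_l).$$
By Lemma \ref{lem:taylor}, this has norm at most $C\delta_nh^2\|\omega_l\|_n\leq C\varepsilon_n\|\rho_l\|_n$. Thus $\omega=\sum_l\omega_l$ satisfies \eqref{W1} and \eqref{W2}.
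\end{proof}

\subsection*{Summing over scales}

\begin{proof}[Proof of Proposition \ref{prop:gadget}]
Let $\lambda_0$ be the measure $G(x)\,dx$ placed on $\{z=1\}$. Given $\lambda_n$, let $\omega_n$ be the non-negative measure that Lemma \ref{lem:step} assigns to $\sigma=z\lambda_n$, and set
$$\lambda_{n+1}=\lambda_n-Q_n\lambda_n+\omega_n.$$
All these measures are admissible. Since $Q_n\lambda_n$ lives on $\{z=0\}$,
\begin{equation}\label{split}
z\lambda_{n+1}=z\lambda_n+z\omega_n=\{z\lambda_n-Q_n(z\lambda_n)\}+\{z\omega_n+Q_n(z\lambda_n)\}.
\end{equation}
Put
$$s_n=\|z^2\lambda_n\|_n,\qquad a_n=[z\lambda_n]_n/\delta_n,\qquad E_n=s_n+\Gamma_n\varepsilon_na_n.$$
By \eqref{W1}, $\|z^2\omega_n\|_n\leq\Gamma_n\varepsilon_na_n$, so $s_{n+1}\leq E_n$. Applying the first bound in \eqref{Q2}, and \eqref{W2}, to the two terms of \eqref{split} gives
$$a_{n+1}\leq4\Gamma_n(s_n+\varepsilon_na_n)\leq4\Gamma_nE_n.$$
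Therefore
$$E_{n+1}\leq(1+4\Gamma_{n+1}^2\varepsilon_{n+1})E_n.$$
By \eqref{nets}, $E_n$ is bounded. Hence $s_n\leq C$, $a_n\leq C\Gamma_n$ and $\|\omega_n\|_n\leq C\Gamma_n^2\delta_n^2/\varepsilon_n$. The second bound in \eqref{Q2} now gives
$$[\lambda_{n+1}]_{n+1}\leq\Gamma_n\delta_n^2(a_n+s_n)+C\|\omega_n\|_n\leq C\Gamma_n^2\delta_n^2/\varepsilon_n.$$
Using the monotonicity of $\Gamma_n$ and $\varepsilon_n$, and then \eqref{Q1}, we conclude that for all $n$,
\begin{equation}\label{final}
[\lambda_n]_n\leq C\Gamma_n^2\delta_n^2/\varepsilon_n,\qquad\|\lambda_{n+1}-\lambda_n\|_n\leq C\Gamma_n^3\delta_n^2/\varepsilon_n.
\end{equation}
We have $\Phi(|y|)\leq\Phi(1/\delta_n)(1+\delta_n|y|)^2$ and $\Phi(1/\delta_n)=\varepsilon_n^2/\delta_n^2\geq\Phi(1)$. So \eqref{final} yields
$$\int\{1+\Phi(|y|)\}\,d|\lambda_{n+1}-\lambda_n|\leq C\Gamma_n^3\varepsilon_n,\qquad[\lambda_n]_n\leq C\Gamma_n^2\varepsilon_n.$$
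Both bounds are summable by \eqref{nets}. Thus $\lambda_n$ converges in total variation to a signed measure $\lambda$ with a finite $\Phi$-moment, and $\lambda\geq\lambda_0$ on $\{z\neq0\}$. For $A\in\mathcal A$ and $m\in A$, we have $\widehat e_{A,n}(m)=1$, so that
\begin{equation}\label{vanish}
|\widehat\lambda(m,\langle\beta_A,m\rangle)|\leq\lim_n[\lambda_n]_n=0.
\end{equation}
Taking $m=0$ shows that the positive and negative parts of $\lambda$ have the same mass. Normalise them to be the laws of $(x',z)$ and $(x,0)$ respectively; the negative part does live on $\{z=0\}$. For $A=A_S$ and $m=\sum_{j\in S}c_jv(\tau_j)$, equation \eqref{vanish} says that the two vectors in the proposition have the same characteristic function at $(c_j)_{j\in S}$.
\end{proof}

\subsection*{The two processes}

\begin{proof}[Proof of Theorem \ref{thm:moment}(b)]
Choose non-zero smooth functions $\zeta_j$ on $[0,1]$ with disjoint supports and $\|\zeta_j\|_{C^j}\leq2^{-j}$. Then $\psi(t)=\sum_j\zeta_j(t)v(\tau_j)$ is a smooth map into $\R^d$. For $k>d$, take the vectors of Proposition \ref{prop:gadget}, multiplied by independent random signs so that $z$ is not constant. The processes
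$$\langle x,\psi(t)\rangle\qquad\text{and}\qquad\langle x',\psi(t)\rangle+z\zeta_k(t)$$
have the same $r$-point distributions, since $r$ points meet at most $r$ of the supports.

Let $(V_l,V_l')_{l\geq1}$ be independent pairs of this form, with each $k>d$ used infinitely often. Choose $c_l>0$ so small that
$$\PP(c_l\|V_l\|_{C^l}>2^{-l})\leq2^{-l},\qquad\E\Phi(2^lc_l\|V_l\|_\infty)\leq2^{-l},$$
and likewise for $V_l'$. Then $X=\sum c_lV_l$ and $X'=\sum c_lV_l'$ converge in $C^\infty$ almost surely. By independence they have the same $r$-point distributions, and $X$ lies in the span of the $2r$ entries of $\psi$. Since $\|X\|_\infty\leq\sup_l2^lc_l\|V_l\|_\infty$, we have $\E\Phi(\|X\|_\infty)\leq1$, and likewise for $X'$.

The vectors $v(\tau_1),\dots,v(\tau_d)$ form a basis of $\R^d$. So for each $k>d$ there is a combination $\Lambda_k$ of point evaluations, taken in the supports of $\zeta_1,\dots,\zeta_d$ and $\zeta_k$, that annihilates the entries of $\psi$ and satisfies $\Lambda_k(\zeta_{k'})=\mathbf 1_{\{k=k'\}}$ for all $k'>d$. Thus $\Lambda_k(X')$ is the sum of the terms $c_lz_l$ over the pairs that use the index $k$. These sums are independent across $k$, and atomless by (F4). If $X'$ belongs to a given affine subspace of dimension $q$, then $\Lambda_{d+1}(X'),\dots,\Lambda_{d+q+1}(X')$ satisfy a fixed non-trivial affine relation. That event has probability zero.
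\end{proof}

\end{document}
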